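# Worst-Case Number of Matrix Ellipsoids for Outer Approximation of Minkowski Sums with Bounded Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven control, a Minkowski sum of $q\times r$ matrix ellipsoids is often replaced by one enclosing matrix ellipsoid. This paper asks how many enclosures are needed for their intersection to lie within a bounded factor of the intersection of *all* enclosing matrix ellipsoids. The factor may depend on the problem size, but not on the condition number $\kappa$ of the sum. For $q\ge r\ge2$ and sums with nonempty interior and arbitrarily many summands, the worst-case answer is exactly $(q-1)(r-1)+1$. With one ellipsoid fewer, the best possible factor can grow linearly in $\kappa$, as it does for a plain spectral-norm ball. With this number, the scalar-parameterized family of Kaminaga and Sasahara achieves the factor $(qr)^{O(r)}$. For $K\ge2$ summands and $q\ge\binom{r+K-2}{r-1}$, the answer is exactly this binomial coefficient. Finally, when the dimensions are part of the input, no polynomial-time algorithm guarantees the factor $\kappa^{1-\varepsilon}$ unless P = NP, however many ellipsoids it returns.

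## I. INTRODUCTION

Set-membership estimation and reachability analysis routinely enclose a sum of ellipsoids in one ellipsoid [1], [2]. John's theorem [3] explains why one can be enough: every centrally symmetric convex body in $\mathbb R^q$ has an enclosing ellipsoid that exceeds it by a factor of at most $\sqrt q$. This factor does not deteriorate when some uncertainties are much larger than others.

Data-driven control uses matrix ellipsoids to bound noise sequences [4], and structured noise models lead to Minkowski sums of such sets [5]. Kaminaga and Sasahara [6] introduced a family of enclosing matrix ellipsoids with one scalar parameter per summand. They minimized the trace over this family in closed form and gave an iteration for the volume. They later showed that the volume problem becomes convex in logarithmic variables [7]. Both criteria can therefore be optimized globally within the family.

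However, these results do not say how much is lost by keeping only one enclosure. Retaining several constraints is known to reduce conservatism for instantaneous noise bounds [8], but we know of no earlier result on how many are required. Even all enclosures together need not recover the sum. This follows from ElMursi's three-term counterexample to the decomposition of bilinear forms [9]. We therefore measure conservatism against the intersection of all enclosures, the tightest set that any method of this kind can produce.

We determine the number of enclosures at which a John-type guarantee becomes possible. For sums with nonempty interior, $q\ge r\ge2$, and no limit on the number of summands, it is $(q-1)(r-1)+1$. The lower bound allows arbitrary centers and shapes, so no better criterion or relaxation can avoid it. The upper bound uses only the family of [6]. Thus, that family is rich enough, but many of its members must be kept.

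We also study a fixed number $K\ge2$ of summands. If $q\ge\binom{r+K-2}{r-1}$, which corresponds to long data records, the threshold equals this binomial coefficient. For $q=r$, three summands can already require $r(r+1)/3$ enclosures. The same binomial coefficient bounds the number of components of the special fiber of a Mustafin variety [10, Theorem 2.3]. That is a non-Archimedean analogue of our count, although our proof does not use it. The upper bounds are existence statements, and we complement them with an NP-hardness result.

Section II collects preliminaries, and Section III defines the problem. Sections IV and V prove the lower and upper bounds. Section VI treats computational complexity, and Section VII concludes.

### Notation

We write $[a,b]$ for an integer interval when it indexes a family, $\oplus$ for Minkowski addition, $|u|$ for the Euclidean norm, and $|u|_A=(u^\top Au)^{1/2}$ for $A\succeq0$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and the Frobenius norm $\|\cdot\|_F$. The spectral-norm unit ball in $\mathbb R^{q\times r}$ is $\mathcal B$. The support function of a compact set $\mathcal P$ is $h_{\mathcal P}(Y)=\max_{X\in\mathcal P}\langle X,Y\rangle$. For a linear map between Euclidean spaces, $\sigma_p$ is its $p$th largest singular value and $\|\cdot\|_{\rm HS}$ its Hilbert–Schmidt norm. We set
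$$n=qr,\qquad D(r,K)=\binom{r+K-2}{r-1}.$$

## II. Preliminaries

### A. Matrix Ellipsoids

For $C\in\mathbb R^{q\times r}$ and positive definite $Q,R$, the associated matrix ellipsoid is
$$\mathcal E(C,Q,R)=\{X\mid (X-C)^\top Q^{-1}(X-C)\preceq R\}=C+Q^{1/2}\mathcal BR^{1/2};$$
see [6, Proposition 1]. The second description shows that $\mathcal E=\mathcal E(C,Q,R)$ satisfies
$$h_{\mathcal E}(uv^\top)=u^\top Cv+|u|_Q|v|_R, \tag{1}$$
$$X\in\mathcal E\iff \langle X,Y\rangle\le h_{\mathcal E}(Y)\ \text{ for every rank-one }Y. \tag{2}$$

### B. Minkowski Sums in Data-Driven Control

The noise model of [5]–[7] is $\Delta^\top\in\bigoplus_{k=1}^KF_k\mathcal E(C_k,Q_k,R_k)G_k$. Here $q$ is the data length and $r$ is the dimension of one noise sample. After translating the center to the origin and setting $A_k=F_kQ_kF_k^\top$ and $B_k=G_k^\top R_kG_k$, this set becomes
$$\mathcal T=\bigoplus_{k=1}^KA_k^{1/2}\mathcal BB_k^{1/2},\qquad h_{\mathcal T}(uv^\top)=\sum_{k=1}^K|u|_{A_k}|v|_{B_k}. \tag{3}$$
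Throughout, we adopt the standing assumption of [7].

**Assumption 1.** The matrices $A_k,B_k\succeq0$ are nonzero, and $\mathcal T$ has nonempty interior.

For $\alpha\in\mathbb R^K_{++}$, define
$$Q(\alpha)=\sum_k\alpha_k^{-1}A_k,\qquad R(\alpha)=\sum_k\alpha_kB_k,\qquad \mathcal E(\alpha)=\mathcal E(0,Q(\alpha),R(\alpha)).$$
Both matrices are positive definite, and $\mathcal T\subseteq\mathcal E(\alpha)$ by [6, Theorem 6]. The next lemma is the trace-optimal choice of [6, Proposition 7] with weights inserted.

**Lemma 2.** Let $U$ and $V$ be matrices with $q$ and $r$ rows, and let $\varepsilon>0$. There is an $\alpha$ such that every $X\in\mathcal E(\alpha)$ satisfies
$$\|U^\top XV\|_F\le\sum_k\|A_k^{1/2}U\|_F\|B_k^{1/2}V\|_F+\varepsilon .$$

*Proof.* For $\delta>0$, put $x_k=\|A_k^{1/2}U\|_F+\delta$, $y_k=\|B_k^{1/2}V\|_F+\delta$, and $\alpha_k=x_k/y_k$. Both $\|Q(\alpha)^{1/2}U\|_F^2$ and $\|R(\alpha)^{1/2}V\|_F^2$ are at most $\sum_kx_ky_k$. Since $X\in Q(\alpha)^{1/2}\mathcal BR(\alpha)^{1/2}$, we get $\|U^\top XV\|_F\le\sum_kx_ky_k$. Take $\delta$ small. ∎

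## III. Problem Formulation

Define the *hull* of $\mathcal T$ by
$$\mathcal H=\{X\mid u^\top Xv\le h_{\mathcal T}(uv^\top)\ \text{ for all }u,v\}.$$

**Proposition 3.** The hull $\mathcal H$ is the intersection of all matrix ellipsoids containing $\mathcal T$. It also equals $\bigcap_\alpha\mathcal E(\alpha)$.

*Proof.* By (2), every matrix ellipsoid containing $\mathcal T$ contains $\mathcal H$. Lemma 2 with $U=u$ and $V=v$ gives $\bigcap_\alpha\mathcal E(\alpha)\subseteq\mathcal H$. ∎

We say that matrix ellipsoids $\mathcal E_1,\dots,\mathcal E_N$ *achieve the factor* $\rho$ if
$$\mathcal T\subseteq\mathcal E_1\cap\dots\cap\mathcal E_N\subseteq\rho\mathcal H. \tag{4}$$
Let $\rho_N(\mathcal T)$ be the infimum of the factors achievable with $N$ matrix ellipsoids.

The factor has a direct meaning for the noise model. By separation, $X\in\rho\mathcal H$ holds exactly when $X^\top u\in\rho\{W^\top u\mid W\in\mathcal T\}$ for every $u$. Thus (4) says that, for every linear combination $u$ of the samples, the set of possible errors $\Delta u$ is overestimated by at most $\rho$.

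With $\mathcal T$ in place of $\mathcal H$ in (4), no number of ellipsoids would give a bounded factor. For example, take pairwise nonparallel $a_1,a_2,a_3\in\mathbb R^2$ and nonzero $b_k\perp a_k$. Let $\mathcal T$ be the sum of $\delta\mathcal B$ and the three segments with endpoints $\pm a_kb_k^\top$. Then $|\operatorname{tr}X|\le2\delta$ on $\mathcal T$. However, $\sum_k|a_k^\top u||b_k^\top v|>0$ for all nonzero $u,v$, so $\mathcal H$ contains a ball independent of $\delta$.

Define the condition number
$$\kappa(\mathcal T)=\min\{b/a\mid a\mathcal B\subseteq\mathcal T\subseteq b\mathcal B,\ a,b>0\}.$$
A single spectral-norm ball gives the trivial bound
$$\rho_N(\mathcal T)\le\kappa(\mathcal T). \tag{5}$$
Our objective is to find
$$N^\star(q,r,K)=\min\Big\{N\ \Big|\ \sup_{\mathcal T}\rho_N(\mathcal T)<\infty\Big\},$$
where $\mathcal T$ ranges over all sums (3) satisfying Assumption 1. This number is nondecreasing in $K$, since a summand can be split into two halves. It equals one if $K=1$, and also if $r=1$ by John's theorem. The problem is invariant under transposition, so we assume $q\ge r\ge2$ and $K\ge2$.

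## IV. Lower Bounds on the Number of Ellipsoids

### A. Enclosures of a Ball in a Subspace

In this section, balls and distances refer to the Frobenius norm. Let $\mathcal M$ be the compact manifold of rank-one matrices of norm one. For a subspace $\mathcal L\subseteq\mathbb R^{q\times r}$, put $\mathcal Z=\mathcal M\cap\mathcal L^\perp$. If $\mathcal Z$ is finite, a matrix ellipsoid that is wide along $\mathcal L$ can be thin in only one direction.

**Lemma 4.** Suppose that $\mathcal L$ is spanned by rank-one matrices and that $\mathcal Z$ is finite and nonempty. There is a $c>0$, depending only on $\mathcal L$, with the following property. Every matrix ellipsoid $\mathcal E$ containing the unit ball of $\mathcal L$ also contains $\{X\mid X\perp Z,\ \|X\|_F\le c\}$ for some $Z\in\mathcal Z$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal L$. We first show that, for some $c_0>0$ depending only on $\mathcal L$,
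$$h_{\mathcal E}(Y)\ge\|\Pi Y\|_F\ge c_0\operatorname{dist}(Y,\mathcal Z)\qquad(Y\in\mathcal M). \tag{6}$$
The first inequality follows from the containment. For the second, compactness reduces the claim to injectivity of $\Pi$ on the tangent space of $\mathcal M$ at each $uv^\top\in\mathcal Z$.

A tangent vector has the form $u'v^\top+uv'^\top$ with $u'\perp u$ and $v'\perp v$. If it lies in $\mathcal L^\perp$, then every $ab^\top\in\mathcal L$ satisfies
$$(a^\top u)(b^\top v)=0,\qquad (a^\top u')(b^\top v)+(a^\top u)(b^\top v')=0.$$
The first equation makes one term of the second vanish, so both terms vanish. Hence $(u+su')v^\top$ and $u(v+sv')^\top$ lie in $\mathcal L^\perp$ for every $s$. Finiteness of $\mathcal Z$ forces $u'=0$ and $v'=0$, which proves (6).

Next, if $Z_0,Z_1\in\mathcal Z$ and $Z_0\ne\pm Z_1$, their left factors are nonparallel, and so are their right factors. Otherwise $\mathcal Z$ would contain a circle. We can therefore choose $\delta>0$ and $\gamma\in(0,1]$, depending only on $\mathcal L$, such that:

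- the closed $\delta$-balls about the points of $\mathcal Z$ are disjoint;
- if $u_0v_0^\top,u_1v_1^\top\in\mathcal M$ lie in the balls about $Z_0\ne\pm Z_1$, then, for $0\le s\le1$, the vector $u_s=(1-s)u_0+su_1$ satisfies $|u_s|\ge\gamma((1-s)|u_0|+s|u_1|)$, and likewise for $v_s$.

In the second case, the Cauchy–Schwarz inequality gives $|u_s||v_s|\ge\gamma^2$.

Put $\varepsilon=c_0\gamma^2\delta$, and call $Y\in\mathcal M$ *thin* if $h_{\mathcal E}(Y)\le\varepsilon$. By (6), each thin matrix lies in one of the balls. Suppose that thin matrices $u_0v_0^\top$ and $u_1v_1^\top$ lie in the balls about $Z_0\ne\pm Z_1$. Write $\mathcal E=\mathcal E(C,Q,R)$, and rescale the factors so that $|u_i|_Q=|v_i|_R$ for $i=0,1$. The quadratic form
$$g(u,v)=u^\top Cv+\tfrac12\big(|u|_Q^2+|v|_R^2\big)$$
satisfies $g(u,v)\ge h_{\mathcal E}(uv^\top)\ge0$ by (1), so it is convex. It is at most $\varepsilon$ at $(u_0,v_0)$ and $(u_1,v_1)$, and hence at every $(u_s,v_s)$. The path $Y_s=u_sv_s^\top/(|u_s||v_s|)$ thus satisfies $h_{\mathcal E}(Y_s)\le c_0\delta$. By (6), it stays in the union of the disjoint balls while joining two of them, a contradiction.

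Consequently, all thin matrices lie in the balls about $\pm Z$ for one $Z\in\mathcal Z$. With $c=\min\{c_0,\varepsilon/2\}$, we obtain $h_{\mathcal E}(Y)\ge c\operatorname{dist}(Y,\{\pm Z\})$ for all $Y\in\mathcal M$. If $X\perp Z$ and $\|X\|_F\le c$, then
$$\langle X,Y\rangle\le c\operatorname{dist}(Y,\{\pm Z\})\le h_{\mathcal E}(Y),$$
and $X\in\mathcal E$ by (2). ∎

### B. Construction of Ill-Conditioned Sums

For each $k\in[1,K]$, take bases $(a_{ki})_{i=0}^{q-1}$ of $\mathbb R^q$ and $(b_{kj})_{j=0}^{r-1}$ of $\mathbb R^r$, together with integers $\mu_{ki},\nu_{kj}$. For $t\ge1$, let $\mathcal T_t$ be the sum (3) with the positive definite matrices
$$A_k=\sum_it^{2\mu_{ki}}a_{ki}a_{ki}^\top,\qquad B_k=\sum_jt^{2\nu_{kj}}b_{kj}b_{kj}^\top .$$
Set $\mathcal L=\operatorname{span}\{a_{ki}b_{kj}^\top\mid\mu_{ki}+\nu_{kj}\ge1\}$.

**Proposition 5.** If $\mathcal Z$ is finite and $N<\dim\operatorname{span}\mathcal Z$, then $\rho_N(\mathcal T_t)\ge c't$ for some $c'>0$ independent of $t$.

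*Proof.* Applying (2) to the $k$th summand shows that
$$\pm t^{\mu_{ki}+\nu_{kj}}a_{ki}b_{kj}^\top\in\mathcal T_t. \tag{7}$$
Thus $\mathcal T_t$ contains the ball of radius $c_1t$ in $\mathcal L$. Here and below, the constants are positive and independent of $t$. For $uv^\top\in\mathcal Z$, all terms with positive exponent vanish in
$$|u|_{A_k}^2|v|_{B_k}^2=\sum_{i,j}t^{2(\mu_{ki}+\nu_{kj})}(a_{ki}^\top u)^2(b_{kj}^\top v)^2.$$
Hence $h_{\mathcal T_t}\le c_2$ on $\mathcal Z$.

Suppose that (4) holds. By Lemma 4 and scaling, each $\mathcal E_l$ contains the ball of radius $cc_1t$ in $Z_l^\perp$ for some $Z_l\in\mathcal Z$. Choose $X\in\operatorname{span}\mathcal Z$ of norm $cc_1t$ orthogonal to $Z_1,\dots,Z_N$. Then $X\in\bigcap_l\mathcal E_l\subseteq\rho\mathcal H$. Since $\max_{Z\in\mathcal Z}\langle\cdot,Z\rangle$ is a norm on $\operatorname{span}\mathcal Z$, we obtain $c_3t\le\max_{Z\in\mathcal Z}\langle X,Z\rangle\le\rho c_2$. ∎

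Factorizations of polynomials supply finite sets $\mathcal Z$ with large span.

**Theorem 6.** Let $q\ge r\ge2$ and $K\ge2$.

(a) If $K\ge q+r-2$, there are sums $\mathcal T_t$ with $\kappa(\mathcal T_t)\to\infty$ and a constant $c(q,r)>0$ such that
$$\rho_{(q-1)(r-1)}(\mathcal T_t)\ge c(q,r)\,\kappa(\mathcal T_t).$$

(b) If $q\ge D(r,K)$, then $N^\star(q,r,K)\ge D(r,K)$.

(c) $N^\star(r,r,3)\ge r(r+1)/3$.

*Proof.* Identify $u\in\mathbb R^q$ and $v\in\mathbb R^r$ with polynomials of degrees at most $q-1$ and $r-1$, and identify $uv^\top$ with $u(x)v(y)$. Unless stated otherwise, the bases evaluate derivatives at the point $k$:
$$a_{ki}^\top u=u^{(i)}(k),\qquad b_{kj}^\top v=v^{(j)}(k).$$

(a) It suffices to take $K=q+r-2$. Set $\mu_{k0}=1$ and $\nu_{k0}=0$, and set $\mu_{ki}=0$ and $\nu_{kj}=-1$ for $i,j\ge1$. Then $uv^\top\perp\mathcal L$ means $u(k)v(k)=0$ for all $k\in[1,K]$. Counting roots shows that the elements of $\mathcal Z$ are, up to scale,
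$$Z_I(x,y)=\prod_{k\in I}(x-k)\prod_{k\notin I}(y-k),\qquad I\subseteq[1,K],\quad |I|=q-1.$$
Let $I_0=[1,q-1]$ and $J_0=[q,K]$. The nonzero polynomial $Z_{I_0}$ vanishes on the grid $I_0\times J_0$. For $(i,j)$ in this grid, $Z_{(I_0\setminus\{i\})\cup\{j\}}$ is nonzero at $(i,j)$ and vanishes at every other grid point. These $(q-1)(r-1)+1$ polynomials are therefore independent, and Proposition 5 gives $\rho_{(q-1)(r-1)}(\mathcal T_t)\ge c't$.

Since $K\ge q$, the vectors $a_{k0}$ span $\mathbb R^q$, so the matrices $a_{k0}b_{kj}^\top$ span $\mathbb R^{q\times r}$. By (7), $\mathcal T_t$ contains a ball independent of $t$. Its diameter is $O(t)$, so $\kappa(\mathcal T_t)=O(t)$. Finally, $\kappa(\mathcal T_t)\to\infty$ by (5).

(b) Assign to each coordinate $i$ of $\mathbb R^q$ a vector $d^{(i)}$ of $K$ nonnegative integers. Use each of the $D(r,K)$ vectors with sum $r-1$ exactly once, and use vectors with sum $r$ for any remaining coordinates. Let $a_{ki}=e_i$ be the standard basis, and set $\mu_{ki}=d_k^{(i)}$ and $\nu_{kj}=-j$.

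Now $uv^\top\perp\mathcal L$ means that $\prod_k(y-k)^{d_k^{(i)}}$ divides $v$ whenever $e_i^\top u\ne0$. A nonzero $v$ of degree at most $r-1$ is divisible by at most one of these polynomials, and is then proportional to it. Hence $\mathcal Z$ consists, up to sign, of $D(r,K)$ matrices supported on distinct rows. Proposition 5 applies.

(c) Write $r-1=s_1+s_2+s_3$ with nonnegative integers that differ by at most one. Put $m_k=r-1-s_k$, $\mu_{ki}=m_k-i$, and $\nu_{kj}=-j$. Then $uv^\top\perp\mathcal L$ means that the vanishing orders of $u$ and $v$ at $k$ add up to at least $m_k$. Since $\sum_km_k=2r-2$, the elements of $\mathcal Z$ are, up to scale,
$$\prod_{k=1}^3(x-k)^{d_k}(y-k)^{m_k-d_k},\qquad 0\le d_k\le m_k,\quad \sum_kd_k=r-1.$$
Put $\xi_k=(x-k)/(y-k)$. Up to a common factor, these polynomials are distinct monomials in $\xi_1/\xi_3$ and $\xi_2/\xi_3$. For $x,y>3$, the Jacobian determinant of the logarithms of these two ratios is a nonzero multiple of $x-y$. The ratios thus fill an open subset of $\mathbb R^2$, and the monomials are independent. Using $\sum_ks_k^2\le((r-1)^2+2)/3$, their number is at least
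$$\binom{r+1}{2}-\sum_{k=1}^3\binom{s_k+1}{2}\ge\frac{r(r+1)}{3}.$$
Proposition 5 completes the proof. ∎

Part (a) matches (5) up to a constant. On these sums, the best $(q-1)(r-1)$ matrix ellipsoids improve on one spectral-norm ball only by a factor depending on the dimensions.

## V. Upper Bounds from the Parameterized Family

### A. Fixed Number of Summands

Two Euclidean norms have a common orthogonal basis. The following lemma is a substitute for $K$ norms.

**Lemma 7.** For $r\ge1$ and $K\ge2$, there is a constant $C(r,K)$ with the following property. For any Euclidean norms $p_1,\dots,p_K$ on $\mathbb R^r$, there are $D(r,K)$ nonzero vectors $w_l$ such that every $v$ has an expansion
$$v=\sum_lc_lw_l\quad\text{with}\quad\sum_l|c_l|\,p_k(w_l)\le C(r,K)\,p_k(v)\ \text{ for all }k.$$

*Proof.* We use induction on $r+K$. The case $r=1$ is trivial. For $K=2$, a common orthogonal basis gives $C(r,2)=\sqrt r$.

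Let $r\ge2$ and $K\ge3$. Take the $D'=D(r,K-1)$ vectors $w_l$ supplied for $p_2,\dots,p_K$. There is a linear functional $f$ with
$$|f|\le p_1,\qquad |f(w_l)|\ge p_1(w_l)/C_1\quad\text{for all }l,$$
where $C_1$ depends only on $r$ and $D'$. Indeed, a uniformly random unit functional violates each of the $D'$ lower bounds with probability less than $1/D'$ once $C_1$ is large enough. Rescale the vectors so that $f(w_l)=1$. Append the $D(r-1,K)$ vectors supplied for all $K$ norms on $\ker f$. By Pascal's rule, the total number is $D(r,K)$.

Vectors in $\ker f$ have the required expansion, so let $f(v)=1$. Expand $v=\sum_{l\le D'}c_lw_l$ using the hypothesis for $p_2,\dots,p_K$. Since $\sum_lc_l=1$, some $l$ has $|c_l|\ge1/D'$. For this $l$,
$$p_k(w_l)\le D'C(r,K-1)\,p_k(v)\quad(k\ge2),\qquad p_1(w_l)\le C_1\le C_1p_1(v).$$
Put $C_2=\max\{C_1,D'C(r,K-1)\}$. Then $v-w_l\in\ker f$ and $p_k(v-w_l)\le(1+C_2)p_k(v)$ for every $k$. Expanding $v-w_l$ in the appended vectors proves the claim with $C(r,K)=C_2+(1+C_2)C(r-1,K)$. ∎

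**Theorem 8.** Under Assumption 1, some $D(r,K)$ ellipsoids of the form $\mathcal E(\alpha)$ achieve the factor $2\sqrt K\,C(r,K)$, which is independent of $q$.

*Proof.* Put $p_k=|\cdot|_{B_k+\delta I}$. Since $\mathcal T$ has nonempty interior, we can choose $\delta>0$ such that $\sum_k|u|_{A_k}p_k(v)\le2h_{\mathcal T}(uv^\top)$ for all $u,v$. Take the vectors $w_l$ of Lemma 7, and set $\alpha^{(l)}_k=p_k(w_l)^{-2}$. Then
$$|w_l|_{R(\alpha^{(l)})}\le\sqrt K,\qquad |u|_{Q(\alpha^{(l)})}\le\sum_k|u|_{A_k}p_k(w_l).$$
For $X\in\bigcap_l\mathcal E(\alpha^{(l)})$, equation (1) and the expansion of $v$ give
$$u^\top Xv\le\sqrt K\sum_k|u|_{A_k}\sum_l|c_l|p_k(w_l)\le2\sqrt K\,C(r,K)\,h_{\mathcal T}(uv^\top).\qquad∎$$

### B. Arbitrary Number of Summands

We now match Theorem 6(a).

**Theorem 9.** Let $q\ge r\ge2$, and let Assumption 1 hold with any $K$.

(a) Some $(q-1)(r-1)+1$ ellipsoids of the form $\mathcal E(\alpha)$ achieve the factor $(qr)^{8r+14}$.

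(b) Some $q(r-1)+1$ ellipsoids of the form $\mathcal E(\alpha)$ achieve the factor $3(qr)^2$.

For (a), we find one ellipsoid that is accurate in $q+r-1$ independent directions and spend one further ellipsoid on each remaining direction. We first introduce a Euclidean norm adapted to $\mathcal T$, using Lewis's determinant argument [11].

**Lemma 10.** There is a Euclidean norm on $\mathbb R^{q\times r}$ of the form
$$\|Y\|^2=\sum_{\ell=1}^L|a_\ell^\top Yb_\ell|^2,\qquad L\le n(n+1)/2, \tag{8}$$
with nonzero real vectors $a_\ell,b_\ell$, such that $\|Y\|\le h_{\mathcal T}(Y)$ for every rank-one $Y$. Moreover, for matrices $U,V$ with columns $u_i,v_j$,
$$\sum_k\|A_k^{1/2}U\|_F\|B_k^{1/2}V\|_F\le\sqrt n\Big(\sum_{i,j}\|u_iv_j^\top\|^2\Big)^{1/2}. \tag{9}$$

*Proof.* Put $S_k=B_k\otimes A_k$ and $\|Y\|_k=\|A_k^{1/2}YB_k^{1/2}\|_F=|\operatorname{vec}Y|_{S_k}$. Assumption 1 gives $\sum_kS_k\succ0$. Hence $\log|\det M|-\sum_k\|S_k^{1/2}M\|_F$ has a maximizer among the invertible $n\times n$ matrices. With $\lambda_k=\|S_k^{1/2}M\|_F>0$, stationarity gives
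$$\sum_k\lambda_k^{-1}M^\top S_kM=I.$$
Taking traces yields $\sum_k\lambda_k=n$.

Define $\|Y\|^2=\sum_k\lambda_k^{-1}\|Y\|_k^2=|M^{-1}\operatorname{vec}Y|^2$. Then $\|Y\|_k\le\lambda_k\|Y\|$, and so $\|Y\|\le\sum_k\|Y\|_k$. For rank-one $Y$, the last sum is $h_{\mathcal T}(Y)$ by (3). The left side of (9) equals $\sum_k(\sum_{i,j}\|u_iv_j^\top\|_k^2)^{1/2}$, so (9) follows from Cauchy–Schwarz with weights $\lambda_k$.

Finally, each $\|Y\|_k^2$ is a sum of terms $(a^\top Yb)^2$. Carathéodory's theorem for cones, applied in the space of quadratic forms in $n$ variables, gives (8). ∎

For nonzero $U,V$, let $\Phi_{U,V}$ be the map $W\mapsto UWV^\top$. Its domain carries the Frobenius norm, and its target carries the norm (8).

**Lemma 11.** If $\Phi=\Phi_{U,V}$ satisfies $\|\Phi\|_{\rm HS}\le\Lambda\sigma_p(\Phi)$, then some $n-p+1$ ellipsoids $\mathcal E(\alpha)$ achieve the factor $4n^{3/2}\Lambda$.

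*Proof.* By Lemma 2 and (9), there is an ellipsoid $\mathcal E(\alpha^{(0)})$ on which $\|U^\top XV\|_F\le2\sqrt n\|\Phi\|_{\rm HS}$. Let $\mathcal W$ be the span of the first $p$ left singular vectors of $\Phi$. Since $\langle X,\Phi W\rangle=\langle U^\top XV,W\rangle$, we have
$$|\langle X,Y\rangle|\le2\sqrt n\,\Lambda\|Y\|\qquad(X\in\mathcal E(\alpha^{(0)}),\ Y\in\mathcal W).$$

Apply Proposition A of the Appendix to the images, modulo $\mathcal W$, of the rank-one matrices with $\|Y\|=1$. It yields $n-p$ such matrices $Y_l$ for which every such $Y$ can be written as
$$Y=Y_0+\sum_{l=1}^{n-p}c_lY_l,\qquad Y_0\in\mathcal W,\quad|c_l|\le1.$$
In particular, $\|Y_0\|\le n$. Lemma 2 and (9) give ellipsoids $\mathcal E(\alpha^{(l)})$ on which $|\langle X,Y_l\rangle|\le2\sqrt n$. Since $\Lambda\ge1$ and $h_{\mathcal T}(Y)\ge1$, every $X$ in all $n-p+1$ ellipsoids satisfies
$$\langle X,Y\rangle\le2n^{3/2}\Lambda+2n^{3/2}\le4n^{3/2}\Lambda\,h_{\mathcal T}(Y).\qquad∎$$

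The next lemma is the main step. The number $q+r-1$ enters as the dimension of the cone of complex rank-one matrices.

**Lemma 12.** Let $m=q+r-1$. There are real matrices $U,V$ with $\|\Phi_{U,V}\|_{\rm HS}\le n$ and $\sigma_m(\Phi_{U,V})>n^{-8r-10}$.

*Proof.* Put $\theta=n^{-4r-5}$, and suppose to the contrary that
$$\|\Phi_{U,V}\|_{\rm HS}\le n\quad\Longrightarrow\quad\sigma_m(\Phi_{U,V})\le\theta^2. \tag{10}$$
Extend (8) to complex matrices by the same formula. We show that all complex rank-one matrices of norm one then lie near a few subspaces of dimension $m-1$, and that this is impossible.

*Step 1: a finite list of bases.* The vectors $b_\ell$ span $\mathbb R^r$. For each $J=\{\ell_1<\dots<\ell_r\}$ that indexes a basis, let $v_1,\dots,v_r$ be the dual basis. For each $j$, fix a basis $g_{j1},\dots,g_{jq}$ of $\mathbb R^q$ with
$$\|uv_j^\top\|^2=\sum_{s=1}^q|g_{js}^\top u|^2\qquad(u\in\mathbb C^q).$$
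For each vector $d$ of $r$ nonnegative integers with sum $q$, consider the selections of $q$ vectors $g_{js}$ that contain exactly $d_j$ vectors from group $j$. Fix a selection $g_1,\dots,g_q$ of largest absolute determinant. It is a basis, because every group spans $\mathbb R^q$. Let $u_1,\dots,u_q$ be its dual basis, let $\pi(i)$ be the group of $g_i$, and put
$$Y_{ij}=u_iv_j^\top/\|u_iv_j^\top\|.$$
These objects are real and depend only on $(J,d)$. There are at most $L^r(q+1)^{r-1}$ such pairs.

*Step 2: a bounded expansion.* Let $Y=uv^\top$ be complex, with $\|Y\|=1$ and $b_\ell^\top v\ne0$ for all $\ell$. Choose $J$ to maximize the absolute determinant among the real vectors $b_\ell/|b_\ell^\top v|$, and put $\eta_j=|b_{\ell_j}^\top v|$. Proposition A gives $\eta_j|b_\ell^\top v_j|\le|b_\ell^\top v|$ for all $\ell,j$. By (8),
$$\eta_j\|uv_j^\top\|\le1. \tag{11}$$

Next, select $q$ of the vectors $\eta_jg_{js}$ with largest absolute determinant. The scaling multiplies all determinants with the same $d$ by the same number. We may therefore take the selection fixed in Step 1 for some $d$. The dual basis of the scaled selection is $u_i/\eta_{\pi(i)}$, and Proposition A gives
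$$c_{ij}:=\frac{\eta_j}{\eta_{\pi(i)}}\|u_iv_j^\top\|\le\sqrt q. \tag{12}$$
The coordinates $x_i=\eta_{\pi(i)}g_i^\top u$ of $u$ in this dual basis satisfy $|x_i|\le1$ by (11). The coordinates $y_j$ of $v$ in the basis $\eta_jv_j$ have modulus one. Thus
$$Y=\sum_{i,j}x_iy_jc_{ij}Y_{ij},\qquad|x_iy_j|\le1. \tag{13}$$

*Step 3: covering by subspaces.* Give $Y$ the label $\tau=(J,d,G)$, where $G=\{(i,j)\mid c_{ij}\ge\theta\}$. For fixed $(J,d)$, the set $G$ is determined by $n$ affine inequalities in $(\log\eta_j)\in\mathbb R^r$. By Proposition B(a), the number of labels that occur is at most
$$L^r(q+1)^{r-1}(n+1)^r\le n^{4r-1}.$$
Here we used $L(n+1)\le n^3$ and $q+1\le n$, which hold because $q,r\ge2$.

Let $\Psi_\tau$ be the linear map sending $e_ie_j^\top$ to $Y_{ij}$ if $(i,j)\in G$, and to zero otherwise. It depends only on $\tau$. Let $U,V$ have columns $u_i/\eta_{\pi(i)}$ and $\eta_jv_j$. Then $\Phi_{U,V}(e_ie_j^\top)=c_{ij}Y_{ij}$, and $\|\Phi_{U,V}\|_{\rm HS}\le\sqrt{nq}\le n$ by (12). The map $\Psi_\tau$ is $\Phi_{U,V}$ composed with a diagonal map of norm at most $1/\theta$. Hence (10) gives $\sigma_m(\Psi_\tau)\le\theta$.

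Let $\mathcal W_\tau$ be the real span of the first $m-1$ left singular vectors of $\Psi_\tau$. The terms of (13) indexed by $G$ have a coefficient vector of norm at most $n$. Their sum therefore lies within $n\theta$ of the complexification $\mathcal W_\tau^{\mathbb C}$. The other terms have total norm at most $n\theta$. Consequently,
$$\min_\tau\operatorname{dist}(Y,\mathcal W_\tau^{\mathbb C})\le2n\theta, \tag{14}$$
with distance measured in the norm (8). By continuity, (14) holds for every complex rank-one $Y$ with $\|Y\|=1$.

*Step 4: a contradiction.* Let $\Gamma:\mathbb R^{q\times r}\to\mathbb R^{m-1}$ have independent standard Gaussian entries in a basis orthonormal for (8). Markov's inequality gives $\|\Gamma\|_{\rm HS}\le2n$ with probability at least $3/4$. Put $\varepsilon=\frac12n^{-4r-1/2}$. By Proposition B(b) and a union bound, with probability at least $1/2$ the restriction of $\Gamma$ to every $\mathcal W_\tau$ has smallest singular value at least $\varepsilon$. Fix a $\Gamma$ with both properties. They persist under complexification.

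By Proposition B(c), some complex rank-one $Y$ with $\|Y\|=1$ satisfies $\Gamma Y=0$. By (14), write $Y=W+E$ with $W\in\mathcal W_\tau^{\mathbb C}$ and $\|E\|\le2n\theta\le1/2$. Then
$$\varepsilon/2\le|\Gamma W|=|\Gamma E|\le4n^2\theta.$$
This means $n^{5/2}\le16$, which contradicts $n\ge4$. ∎

*Proof of Theorem 9.* For (a), combine Lemmas 11 and 12 with $p=q+r-1$ and $\Lambda=n^{8r+11}$. The number of ellipsoids is $n-p+1=(q-1)(r-1)+1$, and $4n^{3/2}\Lambda\le n^{8r+14}$.

For (b), let $V$ consist of one nonzero column $v$, and choose the $q$ columns of $U$ so that the matrices $u_iv^\top$ are orthonormal for (8). Lemma 11 applies with $p=q$ and $\Lambda=\sqrt q$, and $4n^{3/2}\sqrt q\le3n^2$. ∎

Theorems 6, 8, and 9 together give the thresholds.

**Corollary 13.** For $q\ge r\ge2$ and $K\ge2$,
$$N^\star(q,r,K)\le\min\{(q-1)(r-1)+1,\ D(r,K)\},$$
and
$$N^\star(q,r,K)=\begin{cases}(q-1)(r-1)+1&\text{if }K\ge q+r-2,\\ D(r,K)&\text{if }q\ge D(r,K).\end{cases}$$
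Moreover, $r(r+1)/3\le N^\star(r,r,3)\le r(r+1)/2$.

For example, consider $q=100$ samples of a noise of dimension $r=4$. The worst-case number of enclosures is $4$ for two summands, $10$ for three, $84$ for seven, and $298$ for $102$ or more.

## VI. Computational Complexity

The factors in Theorem 9 do not depend on $\kappa$. In contrast, an efficient method cannot improve the exponent in (5).

**Theorem 14.** Fix $\varepsilon\in(0,1)$. Suppose that a polynomial-time algorithm takes any rational data $(A_k,B_k)$ satisfying Assumption 1, with $q,r,K$ part of the input, and returns a list of rational matrix ellipsoids achieving the factor $\kappa(\mathcal T)^{1-\varepsilon}$. Then P = NP.

*Proof.* Given nonzero $a_1,\dots,a_m\in\mathbb Z^q$ with $m>q\ge2$, it is NP-hard to decide whether some $q$ of them are linearly dependent [12]. Put $r=m-q+1$ and $b_k=(1,k,\dots,k^{r-1})^\top$. Any $r$ of the $b_k$ are independent. Let $\mathcal T$ be the sum of $\mathcal B$ and the segments with endpoints $\pm ta_kb_k^\top$, where $t\ge1$ is fixed below. (If $r>q$, run the algorithm on the transposed sum.) Then
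$$h_{\mathcal T}(uv^\top)=|u||v|+t\sum_{k=1}^m|a_k^\top u||b_k^\top v|.$$

By Cramer's rule and Hadamard's inequality, we can compute an integer $\beta\ge1+\sum_k|a_k||b_k|$ of polynomial bit length with the following property. Every unit vector has an inner product of modulus at least $1/\beta$ with some member of any basis drawn from the $a_k$, and likewise for the $b_k$. Note that $\kappa(\mathcal T)\le\beta t$.

Set $t=(n\beta^3)^{\lceil1/\varepsilon\rceil}$ and run the algorithm. Test whether every returned ellipsoid contains all the matrices $\pm t\beta^{-2}e_ie_j^\top$. These are rational semidefiniteness tests and take polynomial time.

Suppose that every $q$ of the $a_k$ are independent. For unit $u,v$, at most $q-1$ indices have $|a_k^\top u|<1/\beta$, and at most $r-1$ have $|b_k^\top v|<1/\beta$. Since $m=q+r-1$, we get $h_{\mathcal T}(uv^\top)\ge t\beta^{-2}$. Thus $t\beta^{-2}\mathcal B\subseteq\mathcal H$, and all tests succeed by Proposition 3.

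Suppose instead that some $q$ of the $a_k$ are dependent. Choose a unit $u$ orthogonal to them, and a unit $v$ orthogonal to the $r-1$ vectors $b_k$ with the remaining indices. Then $h_{\mathcal T}(uv^\top)=1$. Some entry of $uv^\top$ has modulus at least $n^{-1/2}$. If all tests succeeded, (4) would give $t\beta^{-2}n^{-1/2}\le(\beta t)^{1-\varepsilon}$, contrary to the choice of $t$. The tests therefore decide the NP-hard problem. ∎

## VII. Conclusion

For Minkowski sums of $q\times r$ matrix ellipsoids with nonempty interior, bounded conservatism relative to the hull requires exactly $(q-1)(r-1)+1$ enclosures in the worst case. The parameterized family of [6] attains this number, and arbitrary matrix ellipsoids cannot reduce it. For $K$ summands and sufficiently long data, the exact number is $\binom{r+K-2}{r-1}$.

Two questions remain open. We have not determined $N^\star(q,r,K)$ when both $K<q+r-2$ and $q<D(r,K)$. We also do not know whether the factor in Theorem 9(a) can be made polynomial in both dimensions, as it is with $r-1$ additional ellipsoids.

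## Appendix

The first proposition is the classical maximum-determinant argument behind Auerbach's lemma.

**Proposition A.** Let $f_1,\dots,f_d$ maximize the absolute determinant among $d$-tuples from a compact spanning subset of $\mathbb R^d$, and let $x_1,\dots,x_d$ be the dual basis. Then every member $f$ of the subset has coordinates $|f^\top x_i|\le1$.

*Proof.* Replacing $f_i$ by $f$ multiplies the determinant by $f^\top x_i$. ∎

**Proposition B.** The following standard facts hold.

(a) A list of $n$ non-strict affine inequalities on $\mathbb R^r$ has at most $(n+1)^r$ truth patterns.

(b) A $d\times d$ standard Gaussian matrix has smallest singular value below $\varepsilon$ with probability at most $d^{3/2}\varepsilon$.

(c) Any $q+r-2$ homogeneous linear equations on $\mathbb C^{q\times r}$ have a common rank-one solution.

*Proof.* (a) Choose one point for each pattern, and relax the inequalities slightly so that these points keep their patterns and avoid all boundaries. The points then lie in distinct open cells of an arrangement of at most $n$ hyperplanes. There are at most $\sum_{s\le r}\binom ns\le(n+1)^r$ such cells [13, Section 6.1].

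(b) If the smallest singular value is below $\varepsilon$, some column lies within $\sqrt d\,\varepsilon$ of the span of the others. For each column, this distance is distributed as the modulus of a standard normal variable. Take a union bound.

(c) The Segre variety of rank-one matrices has projective dimension $q+r-2$. Apply the projective dimension theorem [14, Theorem I.7.2]. ∎

## References

[1] C. Durieu, É. Walter, and B. Polyak, "Multi-input multi-output ellipsoidal state bounding," *J. Optim. Theory Appl.*, vol. 111, pp. 273–303, 2001.

[2] A. B. Kurzhanski and I. Vályi, *Ellipsoidal Calculus for Estimation and Control*. Birkhäuser, 1997.

[3] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948, pp. 187–204.

[4] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control Optim.*, vol. 61, pp. 2251–2281, 2023.

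[5] T. Kaminaga and H. Sasahara, "Data informativity under data perturbation," arXiv:2505.01641, 2025.

[6] T. Kaminaga and H. Sasahara, "Scalable outer approximation of Minkowski sums of matrix ellipsoids for data-driven control," arXiv:2604.15586, 2026.

[7] T. Kaminaga and H. Sasahara, "Convex reformulation of Minkowski-sum outer approximation for matrix ellipsoids in data-driven control," arXiv:2611.02553, 2026.

[8] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems & Control Letters*, vol. 154, 104985, 2021.

[9] M. ElMursi, "Decomposition of bilinear forms as sum of bounded forms," arXiv:1411.0504, 2014.

[10] D. Cartwright, M. Häbich, B. Sturmfels, and A. Werner, "Mustafin varieties," *Selecta Math.*, vol. 17, pp. 757–793, 2011.

[11] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, pp. 207–212, 1978.

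[12] L. Khachiyan, "On the complexity of approximating extremal determinants in matrices," *J. Complexity*, vol. 11, pp. 138–153, 1995.

[13] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[14] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.
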